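# A Nowhere Single-Valued Maximal Monotone Operator on a Gâteaux Differentiability Space

Claude

*Autonomous unpublished manuscript*

Consider a Banach space on which every continuous convex functional is Gâteaux differentiable at a dense set of points. It is shown that a maximal monotone operator on such a space need not be single-valued anywhere, even if it is everywhere defined and has bounded range. The example is a space $C(K)$ whose density is the continuum, and it is constructed in ZFC. Moreover, no example has density less than the dominating number $\mathfrak d$, and this bound is attained if $\mathfrak d=\mathfrak c$ or $\mathfrak d<\aleph_\omega$. The proof uses a differentiability theorem for spaces of continuous functions and the equilibria of a discontinuous zero-sum game.

*Keywords:* Maximal monotone operators, forms, single-valuedness, Gâteaux differentiability spaces, Corson compacta

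*Mathematics Subject Classification:* 47H05, 46G05, 46B26

## 1. Introduction

A continuous convex functional $p$ on a real Banach space $E$ is Gâteaux differentiable at $x$ exactly when $\partial p(x)$ consists of one point. Every differentiability theorem for convex functionals therefore suggests a statement about monotone operators $T\colon E\to\mathfrak P(E')$. The two settings are conveniently compared by means of the *form*

$$h(x,y):=\sup_{a\in Tx}\langle a,y\rangle ,$$

see Groh [9] and Phelps [13]. The form of $\partial p$ is the directional derivative of $p$. In general, $Tx$ is a singleton if and only if $h(x,\cdot)$ is linear.

The main differentiability theorems do extend to monotone operators. For separable spaces this goes back to Zarantonello [18]. Two further extensions are the following.

**Theorem 1.1 (Kenderov [10]; Preiss, Phelps and Namioka [14]).** *Suppose that $E$ is an Asplund space, or that $E$ has an equivalent norm which is Gâteaux differentiable away from the origin. Then every maximal monotone operator $T$ on $E$ is single-valued on a residual subset of $\operatorname{int}\operatorname{dom}T$.*

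Following Larman and Phelps [11], we call $E$ a *Gâteaux differentiability space* if every continuous convex functional on an open convex subset of $E$ is Gâteaux differentiable on a dense subset of its domain. If this subset is always residual, then $E$ is *weak Asplund*. Moors and Somasundaram [12] proved that the two classes differ. Their example rests on a theorem about minimal upper semicontinuous maps, a method which treats subdifferentials and monotone operators alike.

It is thus natural to ask whether monotone operators on a Gâteaux differentiability space are densely single-valued. We know of no earlier answer. Our main result says that there may be no point of single-valuedness at all.

Let $\mathfrak c$ be the cardinality of the continuum. The *dominating number* $\mathfrak d$ is the least number of compact sets which cover $\omega^\omega$. Equivalently, it is the least size of a subset of $\omega^\omega$ which is cofinal in the pointwise order. One has $\aleph_1\le\mathfrak d\le\mathfrak c$, and Martin's axiom implies $\mathfrak d=\mathfrak c$, see [2].

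**Theorem 1.2.** *There is a Corson compact space $K$ such that $E:=C(K)$ has density $\mathfrak c$ and the following properties.*

(i) *$E$ is a Gâteaux differentiability space.*

(ii) *There is a maximal monotone operator $T\colon E\to\mathfrak P(E')$ with $\operatorname{dom}T=E$ and bounded range such that no value $Tx$ is weak\* metrizable. In particular, $T$ is nowhere single-valued.*

*If $\mathfrak d<\aleph_\omega$, then there is also such a space of density $\mathfrak d$.*

Because of (ii), assertion (i) needs an argument which is valid for subdifferentials and false for monotone operators. We obtain it from a general criterion. A family of sets is *$\sigma$-disjoint* if it is a countable union of families of pairwise disjoint sets.

**Theorem 1.3.** *Let $K$ be a compact Hausdorff space whose Baire $\sigma$-algebra is generated by a $\sigma$-disjoint family. Then $C(K)$ is a Gâteaux differentiability space.*

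The criterion applies, for instance, to the double arrow space, whose Baire sets are generated by the singletons and countably many intervals. For the supremum norm of that space compare Čoban and Kenderov [5].

The example in Theorem 1.2 is large, and it has to be.

**Theorem 1.4.** *Let $E$ be a Gâteaux differentiability space of density less than $\mathfrak d$. Then every monotone operator $T$ on $E$ is single-valued on a dense subset of $\operatorname{int}\operatorname{dom}T$.*

Hence the least density of an example is exactly $\mathfrak d$ whenever $\mathfrak d=\mathfrak c$ or $\mathfrak d<\aleph_\omega$. In particular, there is an example of density $\aleph_1$ if and only if $\mathfrak d=\aleph_1$.

Theorem 1.2 is proved in three steps. In Section 2 we prove Theorem 1.3, by showing that subgradients can be kept in a half-space given by an element of the bidual while we approach a point of differentiability. In Section 3 we construct $K$. Its points are sets of ordinals of order type at most $\omega+1$, and each point of type at most $\omega$ can be prolonged in uncountably many ways. In Section 4 we define $Tx$ through the equilibria of a game which drives mass away from the points of type $\omega+1$. Prolonging the remaining points then gives uncountably many equilibria. Section 5 contains the proof of Theorem 1.4.

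Several ingredients have predecessors. Corson compacta built from paths in trees appear in Todorčević [16], and for differentiability in the corresponding Banach spaces see Argyros and Mercourakis [1]. The kernel of our game is assembled from copies of the skew operator of Gossez [8], whose inverse was used by Bueno and Svaiter [4]. The passage from finite games to the limit is modelled on the theory of discontinuous games [6, 15]. The use of weighted sequences without repetitions comes from Day's norm [7].

We close with some notation. The dual and bidual of $E$ are $E'$ and $E''$, and $T(U):=\bigcup_{x\in U}Tx$. Elements $a$ of $C(K)'$ are identified with Radon measures, and $|a|$ is the variation of $a$. The *Baire $\sigma$-algebra* is the one generated by $C(K)$. Bounded Baire functions are regarded as elements of $C(K)''$. Standard facts about convex functionals and monotone operators can be found in [13, 17].

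## 2. The Form of a Subdifferential

Let $p\colon E\to\mathbb R$ be convex and Lipschitz with constant $\ell$, and let $p^*$ be its conjugate. Then $p^*(a)<\infty$ implies $\|a\|\le\ell$. Therefore

$$\bar p(\xi):=\sup_{a\in E'}\big[\langle \xi,a\rangle-p^*(a)\big]$$

defines a finite convex extension of $p$ to $E''$. We start with a standard fact of Helly type.

**Lemma 2.1.** *Let $p_1,\dots,p_m$ be convex and Lipschitz on $E$, $\xi\in E''$, and $\delta>0$. Then there is $z\in E$ such that $p_j(z)<\bar p_j(\xi)+\delta$ for all $j$.*

**Proof.** Suppose not. Separation in $\mathbb R^m$ gives $\lambda_j\ge0$ with sum $1$ such that

$$\inf_E\sum_j\lambda_jp_j\ge\sum_j\lambda_j\bar p_j(\xi)+\delta .$$

We omit the indices with $\lambda_j=0$. By Fenchel duality for continuous convex functionals there are $a_j\in E'$ with $\sum_j\lambda_ja_j=0$ for which the infimum equals $-\sum_j\lambda_jp_j^*(a_j)$. But this number is

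$$\sum_j\lambda_j\big[\langle\xi,a_j\rangle-p_j^*(a_j)\big]\le\sum_j\lambda_j\bar p_j(\xi),$$

a contradiction. □

Let $h$ be the form of $\partial p$. For $y\in E$ and $\epsilon>0$ we set

$$O(y,\epsilon):=\{z\in E\mid h(z,y)+h(z,-y)<\epsilon\}.$$

A point $z$ belongs to this set if and only if $p(z+\tau y)+p(z-\tau y)-2p(z)<\epsilon\tau$ for some $\tau>0$. Hence the set is open.

We also need the theorem of Brøndsted and Rockafellar [3]: *if $p(z)+p^*(b)-\langle b,z\rangle\le\delta$, then there are $z'\in E$ and $b'\in\partial p(z')$ with $\|z'-z\|\le\sqrt\delta$ and $\|b'-b\|\le\sqrt\delta$.* The point of the next lemma is that $\Phi$ need not be weak\* continuous.

**Lemma 2.2.** *Let $U\subset E$ be open, $\Phi\in E''$, and $c\in\mathbb R$. Suppose that $\langle\Phi,a\rangle>c$ for some $a\in\partial p(U)$. Then for all $y\in E$ and $\epsilon>0$ there is $b'\in\partial p(U\cap O(y,\epsilon))$ with $\langle\Phi,b'\rangle>c$.*

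**Proof.** Let $a\in\partial p(x)$ with $x\in U$, and write $\langle\Phi,a\rangle=c+3\eta$. Choose $r>0$ such that $U$ contains the closed ball of radius $2r$ about $x$. Next choose a small $\alpha>0$, and then $\theta\in\mathbb R$, such that $\xi:=x+\alpha\Phi+\theta y$ satisfies

$$\|\xi-x\|\le r,\qquad 2\ell|\theta|\,\|y\|\le\alpha\eta,$$

and such that $\tau\mapsto\bar p(\xi+\tau y)$ is differentiable at $0$. The last condition excludes only countably many $\theta$. Fix $\tau>0$ with

$$\Delta:=\bar p(\xi+\tau y)+\bar p(\xi-\tau y)-2\bar p(\xi)<\epsilon\tau .$$

Let $0<\delta\le\alpha\eta$, and take $b\in E'$ with $\langle\xi,b\rangle-p^*(b)>\bar p(\xi)-\delta$. Then $\|b\|\le\ell$ and

$$p(x)+\langle\xi-x,b\rangle\ge\langle\xi,b\rangle-p^*(b)>\bar p(\xi)-\delta\ge p(x)+\langle\xi-x,a\rangle-\delta .$$

Thus $\alpha\langle\Phi,b-a\rangle>-2\alpha\eta$, that is, $\langle\Phi,b\rangle>c+\eta$.

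We apply Lemma 2.1 to the five functionals $\|\cdot-x\|$, $-b$, $p$, and $p(\cdot\pm\tau y)$. It gives $z\in E$ with

$$\|z-x\|<r+\delta,\qquad \langle b,z\rangle>\langle\xi,b\rangle-\delta,$$

$$p(z)<\bar p(\xi)+\delta,\qquad p(z\pm\tau y)<\bar p(\xi\pm\tau y)+\delta .$$

It follows that

$$p(z)\ge\langle b,z\rangle-p^*(b)>\bar p(\xi)-2\delta>p(z)-3\delta .$$

By the Brøndsted–Rockafellar theorem there are $z'$ and $b'\in\partial p(z')$ within distance $\sqrt{3\delta}$ of $z$ and $b$, respectively. They satisfy

$$p(z'+\tau y)+p(z'-\tau y)-2p(z')\le\Delta+6\delta+4\ell\sqrt{3\delta}$$

and $\langle\Phi,b'\rangle>c+\eta-\|\Phi\|\sqrt{3\delta}$. For small $\delta$ we obtain $z'\in U\cap O(y,\epsilon)$ and $\langle\Phi,b'\rangle>c$. □

For the rest of this section let $E=C(K)$. A *slice* of a nonempty bounded set $D\subset E'$ is a set

$$\{a\in D\mid\langle\Phi,a\rangle\ge c\},$$

where $\Phi$ is a bounded Baire function and $c<\sup_{a\in D}\langle\Phi,a\rangle$.

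**Lemma 2.3.** *Let $\mathcal I$ be a nonempty family of Baire sets which is closed under finite unions, and put $\rho(a):=\sup_{H\in\mathcal I}|a|(H)$. For every slice $S$ of $D$ and every $\epsilon>0$ there are a slice $S'\subset S$ of $D$ and a set $H\in\mathcal I$ such that*

$$\rho(b)-|b|(H)\le\epsilon\quad\text{for all }b\in S'.$$

**Proof.** Let $S$ be given by $\Phi$ and $c$. Put $m:=\sup_{a\in D}\langle\Phi,a\rangle$ and $R:=\sup_{a\in D}\|a\|$. Choose $\theta>0$ with $\theta(R+\epsilon)\le m-c$, and set

$$c':=\sup_{a\in D}\big[\langle\Phi,a\rangle+\theta\rho(a)\big]-\theta\epsilon .$$

The number $|a|(H)$ is the supremum of $\langle\varphi,a\rangle$ over all Baire functions $\varphi$ with $|\varphi|\le1_H$. Hence there are $H\in\mathcal I$, such a function $\varphi$, and $a\in D$ with $\langle\Phi+\theta\varphi,a\rangle>c'$. Let $S'$ be the slice given by $\Phi+\theta\varphi$ and $c'$.

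For $b\in S'$ we have $\langle\Phi,b\rangle\ge m-\theta\epsilon-\theta R\ge c$, so $b\in S$. Moreover,

$$\langle\Phi,b\rangle+\theta|b|(H)\ge c'\ge\langle\Phi,b\rangle+\theta\rho(b)-\theta\epsilon ,$$

which is the assertion. □

**Proof of Theorem 1.3.** Let the Baire sets be generated by $\bigcup_{k<\omega}\mathcal P_k$, where each $\mathcal P_k$ consists of pairwise disjoint sets. A continuous convex functional agrees locally with a convex Lipschitz functional on $E$. So let $p$ be convex and Lipschitz on $E$, and let $U_0$ be nonempty and open. We have to find $x\in U_0$ such that $\partial p(x)$ is a singleton.

We construct decreasing open sets $U_n$ and decreasing sets

$$S_n=\{a\in\partial p(U_n)\mid\langle\Phi_n,a\rangle\ge c_n\},$$

where $S_n$ is a slice of $\partial p(U_n)$. We start with $\Phi_0=0$ and $c_0=-1$.

Suppose that $U_n$ and $S_n$ are given. First apply Lemma 2.3 to the family of closed Baire sets on which $\Phi_0,\dots,\Phi_n$ have continuous restrictions. For this family $\rho(a)=\|a\|$. Indeed, these functions factor as Borel functions through a continuous map of $K$ onto a compact metric space, and Lusin's theorem applies to the image of $|a|$. Then apply Lemma 2.3, successively for $k=0,\dots,n$, to the finite unions of members of $\mathcal P_k$.

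We obtain a slice $S'\subset S_n$ of $\partial p(U_n)$, a closed set $H_n$ on which $\Phi_0,\dots,\Phi_n$ have continuous restrictions, and a finite family $\mathcal F_n\subset\mathcal P_0\cup\dots\cup\mathcal P_n$, such that every $b\in S'$ satisfies

$$|b|(K\setminus H_n)\le2^{-n},\tag{1}$$

$$|b|(B)\le2^{-n}\quad\text{for all }B\in(\mathcal P_0\cup\dots\cup\mathcal P_n)\setminus\mathcal F_n.\tag{2}$$

Let $S'$ be given by $\Phi_{n+1}$ and $c_{n+1}$.

Next choose a countable set $V_n=\{y_{n,j}\mid j<\omega\}\subset E$ which is closed under products and contains $1$ and all earlier $V_i$. We take it so large that $\Phi_n$ and the members of $\mathcal F_n$ are measurable for the $\sigma$-algebra generated by $V_n$. Finitely many applications of Lemma 2.2 give a point

$$z\in U_n\cap\bigcap_{i,j\le n}O(y_{i,j},2^{-n})\tag{3}$$

and $b\in\partial p(z)$ with $\langle\Phi_{n+1},b\rangle>c_{n+1}$. Let $U_{n+1}$ be an open ball about $z$, of radius at most $2^{-n}$, whose closure lies in the open set in (3). Then $S_{n+1}:=S'\cap\partial p(U_{n+1})$ is a slice of $\partial p(U_{n+1})$. This completes the construction.

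Let $x$ be the common point of the $U_n$. By (3), any two elements of $\partial p(x)$ agree on $V:=\bigcup_nV_n$. By the monotone class theorem they agree on the $\sigma$-algebra $\mathcal A$ generated by $V$. We claim that

$$\partial p(x)\subset S_j\quad\text{for all }j.\tag{4}$$

Pick $a_m\in S_m$, and let $a$ be a weak\* cluster point of $(a_m)$. Then $a\in\partial p(x)$. The variation on an open set is weak\* lower semicontinuous, so $a$ satisfies (1) for every $n$. Given $n\ge j$, Tietze's theorem provides $y\in E$ with $y=\Phi_j$ on $H_n$ and $\|y\|\le\|\Phi_j\|_\infty$. For $m>n$ we get from (1) that

$$\langle a_m,y\rangle\ge c_j-2^{1-n}\|\Phi_j\|_\infty .$$

The same inequality holds for $a$, and therefore $\langle\Phi_j,a\rangle\ge c_j-2^{2-n}\|\Phi_j\|_\infty$. Letting $n\to\infty$ yields $\langle\Phi_j,a\rangle\ge c_j$. Since $\Phi_j$ is $\mathcal A$-measurable, this inequality holds for all elements of $\partial p(x)$. This proves (4).

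Finally, let $a,b\in\partial p(x)$. By (2) and (4), each member of $\bigcup_k\mathcal P_k$ either belongs to some $\mathcal F_n$, and hence to $\mathcal A$, or is null for $|a|+|b|$. The Baire sets which differ from a member of $\mathcal A$ by such a null set form a $\sigma$-algebra, so all Baire sets have this property. Thus $a$ and $b$ agree on all Baire sets, and $a=b$. □

## 3. The Compact Space

Let $\kappa=\mathfrak c$. If $\mathfrak d<\aleph_\omega$, then we allow $\kappa=\mathfrak d$ as well. As usual, an ordinal is the set of its predecessors. A *frame* is a sequence $F=(F_n)_{n<\omega}$ of finite subsets of $\kappa$ such that each ordinal belongs to only finitely many $F_n$. We write $F\le G$ if $F_n\subset G_n$ for all $n$.

**Lemma 3.1.** *There are frames $F^\gamma$, $\gamma<\kappa$, such that $\bigcup_nF_n^\gamma\subset\gamma$, and such that every frame $F$ satisfies $F\le F^\gamma$ for uncountably many $\gamma$.*

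**Proof.** First of all, there is a cofinal family of at most $\kappa$ frames. For $\kappa=\mathfrak c$ we take all frames.

Let $\kappa=\mathfrak d=\aleph_m$ with $m<\omega$. Induction on $m$ gives $\kappa$ countably infinite subsets of $\kappa$ such that every countable subset lies in one of them. For each of these sets fix an injective enumeration $(\beta_j)_{j<\omega}$. For each $f$ in a cofinal subset of $\omega^\omega$ of size $\mathfrak d$ we take the frame

$$F_n:=\{\beta_j\mid j\le f(n)\text{ and }n\le f(j)\}.$$

These frames are cofinal.

In both cases $\kappa$ has uncountable cofinality, so the union of a frame is bounded in $\kappa$. Split $\kappa$ into sets of size $\kappa$, one for each member $F$ of the cofinal family. For $\gamma$ in the set belonging to $F$, put $F^\gamma:=F$ if $\bigcup_nF_n\subset\gamma$, and let $F^\gamma$ consist of empty sets otherwise. □

We identify subsets of $\kappa$ with points of the compact space $\{0,1\}^\kappa$. For $t\subset\kappa$ let $t(0)<t(1)<\cdots$ be its increasing enumeration, and let $\operatorname{otp}t$ be its order type. For a frame $F$ we set

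$$L(F):=\{t\subset\kappa\mid\operatorname{otp}t\le\omega,\ t(n)\in F_n\text{ for all }n<\operatorname{otp}t\}.$$

We write $L_\gamma:=L(F^\gamma)$ and define

$$K:=\{t\subset\kappa\mid t\cap\gamma\in L_\gamma\text{ for all }\gamma\in t\}.$$

Every $t\in K$ has order type at most $\omega+1$, and its initial segments belong to $K$. If $t\in K\cap L_\gamma$, then $t\cup\{\gamma\}$ belongs to $K$ and has $\gamma$ as its largest element. Consequently, for $t\in K$ the finite sets

$$t^{[N]}:=\{t(n)\mid n<\operatorname{otp}t,\text{ and }n<N\text{ or }n=\omega\},\qquad N<\omega,$$

belong to $K$. They converge to $t$ as $N\to\infty$.

For $\gamma<\kappa$ and $n\le\omega$ we put

$$W_\gamma:=\{t\in K\mid\gamma\in t\},\qquad B_{\gamma,n}:=\{t\in W_\gamma\mid\operatorname{otp}(t\cap\gamma)=n\}.$$

For fixed $\gamma$ the sets $B_{\gamma,n}$ partition $W_\gamma$, and for fixed $n$ they are pairwise disjoint. We denote the indicator function of $W_\gamma$ by $w_\gamma$.

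**Proposition 3.2.** *The space $K$ is Corson compact, and $B_{\gamma,n}$ is clopen for $n<\omega$. Moreover, $C(K)$ is a Gâteaux differentiability space of density $\kappa$.*

**Proof.** We first show that $L(F)$ is compact. It lies in a metrizable subcube, so consider a sequence $(t_k)$ in $L(F)$. After passing to a subsequence, for each $n$ the value $t_k(n)$ is eventually constant or eventually undefined. The eventual values enumerate a set $t\in L(F)$. Whether $\beta\in t_k$ is decided by the finitely many positions $n$ with $\beta\in F_n$. Hence $t_k\to t$.

It follows that $K$ is closed in $\{0,1\}^\kappa$. Its points are countable sets, so it is Corson compact.

Let $n<\omega$. A point $t\in W_\gamma$ belongs to $B_{\gamma,n}$ if and only if it has exactly $n$ elements in the finite set $F^\gamma_0\cup\dots\cup F^\gamma_n$. Thus $B_{\gamma,n}$ is clopen, and $B_{\gamma,\omega}$ is a closed Baire set.

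By the Stone–Weierstrass theorem, the $w_\gamma$ and the constants generate a dense subalgebra of $C(K)$. Therefore the $\sigma$-disjoint family of all $B_{\gamma,n}$ generates the Baire sets, and Theorem 1.3 applies. The density is at most $\kappa$. It equals $\kappa$ because $\{\gamma\}\in K$ for every $\gamma$, so that the $w_\gamma$ have mutual distance $1$. □

For $M\subset\kappa$ let $K_M:=\{t\in K\mid t\subset M\}$. If $M$ is countable, then $K_M$ is compact and metrizable.

**Lemma 3.3.** *Let $\lambda$ be a Radon probability measure on $K$.*

(i) *There is a countable set $M$ with $\lambda(K_M)=1$.*

(ii) *If $\lambda(B_{\beta,\omega})=0$ for all $\beta<\kappa$, then $\lambda(K\cap L_\gamma)\ge1/2$ for uncountably many $\gamma$.*

**Proof.** (i) For each $n\le\omega$ only countably many $B_{\beta,n}$ have positive measure. So $M:=\{\beta\mid\lambda(W_\beta)>0\}$ is countable. The complement of $K_M$ is a union of open null sets, and hence null.

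(ii) Choose finite sets $G_n\subset M$ and integers $n_\beta$ such that

$$\sum_{n<\omega}\ \sum_{\beta\in M\setminus G_n}\lambda(B_{\beta,n})\le\frac14,\qquad \sum_{\beta\in M}\ \sum_{n_\beta<n<\omega}\lambda(B_{\beta,n})\le\frac14 .$$

Then $F_n:=\{\beta\in G_n\mid n\le n_\beta\}$ defines a frame. Almost every $t$ lies in $K_M$ and has order type at most $\omega$. If such a point is not in $L(F)$, then it belongs to one of the sets occurring in the two sums. Hence $\lambda(K\cap L(F))\ge1/2$, and Lemma 3.1 finishes the proof. □

## 4. The Operator

Let $E:=C(K)$ with $K$ as in Section 3. We first introduce functionals which detect whether appending an ordinal changes the value of a function.

Let $I$ be the set of pairs $i=(u,\pm1)$, where $u\in K$ is finite and nonempty. Writing $\delta_u$ for the Dirac measure at $u$, we put

$$\gamma(i):=\max u,\qquad e_i:=\pm2^{-|u|}\big(\delta_u-\delta_{u\setminus\{\max u\}}\big)\in E'.$$

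Then $\|e_i\|\le1$. We call an ordinal $\gamma<\kappa$ *idle* for $x\in E$ if $\langle e_i,x\rangle\le0$ for all $i$ with $\gamma(i)=\gamma$.

**Lemma 4.1.** *Let $x\in E$. Then $(\langle e_i,x\rangle)_{i\in I}\in c_0(I)$. In particular, all but countably many $\gamma$ are idle for $x$. If $\gamma$ is idle, then*

$$x(t\cup\{\gamma\})=x(t)\quad\text{for all }t\in K\cap L_\gamma .$$

**Proof.** Only finitely many finite $u\in K$ have a given size and a given maximum. This proves the first assertion for functions depending on finitely many coordinates, and these are dense in $E$. If $\gamma$ is idle, then the two choices of sign give the stated identity for finite $t$. The general case follows by continuity. □

Let $I\cup\{\infty\}$ be the one-point compactification of the discrete set $I$, and put $e_\infty:=0$. Let $\Sigma$ be the set of sequences $\sigma=(\sigma_k)_{k\ge1}$ in $I\cup\{\infty\}$ in which no element of $I$ is repeated. It is closed in the product topology, so $\Omega:=K\times\Sigma$ is compact. By Lemma 4.1 the formula

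$$(Ax)(t,\sigma):=x(t)+\sum_{k\ge1}2^{-k}\langle e_{\sigma_k},x\rangle$$

defines a linear operator $A\colon E\to C(\Omega)$ with $\|A\|\le2$.

For $k\ge1$, $i\in I$, and $n\le\omega$ we set

$$C_{k,i,n}:=B_{\gamma(i),n}\times\{\sigma\in\Sigma\mid\sigma_k=i\}.$$

For fixed $k$ these sets are pairwise disjoint. Let $P(\Omega)$ be the set of Radon probability measures on $\Omega$. For $\mu\in P(\Omega)$ define

$$q_{\mu,k}(s):=\sum_{n<m\le\omega}\mu(C_{k,i,m})-\sum_{m<n}\mu(C_{k,i,m})\qquad\text{if }s\in C_{k,i,n},$$

and $q_{\mu,k}(s):=0$ if there is no such pair $(i,n)$. Then $|q_{\mu,k}|\le1$. Only countably many $i$ give nonzero values, so this is a Borel function. We put $q_\mu:=\sum_{k\ge1}4^{-k}q_{\mu,k}$. Interchanging $m$ and $n$ in an absolutely convergent sum shows that

$$\int q_\mu\,d\nu=-\int q_\nu\,d\mu\quad\text{for all }\mu,\nu\in P(\Omega).\tag{5}$$

We call $\mu\in P(\Omega)$ an *equilibrium for $x$* if

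$$(Ax)(s)+q_\mu(s)\le\int Ax\,d\mu\tag{6}$$

for all $s\in\Omega$. With $A'$ the adjoint of $A$, we define

$$T_0x:=\{A'\mu\mid\mu\text{ is an equilibrium for }x\}.$$

**Lemma 4.2.** *The operator $T_0$ is monotone.*

**Proof.** Let $\mu$ and $\nu$ be equilibria for $x$ and $y$, respectively. Integrate the inequality (6) for $\mu$ against $\nu$, and the one for $\nu$ against $\mu$. Adding the results and using (5) gives $\langle A'\mu-A'\nu,x-y\rangle\ge0$. □

The map $\mu\mapsto q_\mu(s)$ need not be weak\* continuous. Its discontinuities have a sign which both permits an equilibrium and keeps the equilibrium away from the position $\omega$.

**Proposition 4.3.** *For every $x\in E$ there is an equilibrium $\mu$ with the following properties.*

(i) *$\mu(C_{k,i,\omega})=0$ for all $k$ and $i$.*

(ii) *For $\mu$-almost all $(t,\sigma)$, every $i\in I$ with $\langle e_i,x\rangle>0$ occurs in $\sigma$.*

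**Proof.** Let $Z\subset\Omega$ be finite and nonempty. By (5) the matrix

$$(Ax)(s)-(Ax)(s')+q_{\delta_{s'}}(s),\qquad s,s'\in Z,$$

is skew-symmetric. By von Neumann's minimax theorem the corresponding game has value zero. Hence there is a probability measure $\mu_Z$ on $Z$ which satisfies (6) for all $s\in Z$. Order the sets $Z$ by inclusion, and let $\mu\in P(\Omega)$ be a weak\* cluster point of the net $(\mu_Z)$.

For finite $n$ the sets $\bigcup_{m<n}C_{k,i,m}$ and $\bigcup_{n<m\le\omega}C_{k,i,m}$ are clopen. Therefore $\nu\mapsto q_\nu(t,\sigma)$ is weak\* continuous on $P(\Omega)$ whenever $t$ is finite. So $\mu$ satisfies (6) at all such points.

Now let $s=(t,\sigma)$ be arbitrary, and put $s_N:=(t^{[N]},\sigma)$. Fix $k$. If $s$ lies in no set $C_{k,i,\omega}$, then $q_{\mu,k}(s_N)=q_{\mu,k}(s)$ for large $N$. If $s\in C_{k,i,\omega}$, then $s_N\in C_{k,i,N}$, and

$$\lim_{N\to\infty}q_{\mu,k}(s_N)=\mu(C_{k,i,\omega})-\sum_{m<\omega}\mu(C_{k,i,m})=\mu(C_{k,i,\omega})+q_{\mu,k}(s).$$

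We write (6) at $s_N$ and pass to the limit. This yields

$$(Ax)(s)+q_\mu(s)+\sum_{k,i}4^{-k}\mu(C_{k,i,\omega})\,1_{C_{k,i,\omega}}(s)\le\int Ax\,d\mu .$$

In particular $\mu$ is an equilibrium. By (5) we have $\int q_\mu\,d\mu=0$, so integration against $\mu$ gives

$$\sum_{k,i}4^{-k}\mu(C_{k,i,\omega})^2\le0 .$$

This proves (i).

It also follows that equality holds in (6) almost everywhere. Thus almost every $(t,\sigma)$ maximizes $Ax+q_\mu$ over $\Omega$. Let $(t,\sigma)$ be a maximizer, and suppose that some $i$ with $\langle e_i,x\rangle>0$ does not occur in $\sigma$. Replacing $\sigma_k$ by $i$ gives another point of $\Omega$, and increases $Ax+q_\mu$ by at least

$$2^{-k}\big(\langle e_i,x\rangle-\langle e_{\sigma_k},x\rangle\big)-2\cdot4^{-k}.$$

As no element of $I$ is repeated in $\sigma$, Lemma 4.1 gives $\langle e_{\sigma_k},x\rangle\to0$. So the increase is positive for large $k$. This contradiction proves (ii). □

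**Proposition 4.4.** *For every $x\in E$ there are an uncountable set $\Gamma\subset\kappa$ and elements $a$ and $a_\gamma$, $\gamma\in\Gamma$, of $T_0x$ such that*

$$\langle a_\gamma-a,w_\gamma\rangle\ge\tfrac12,\qquad\langle a_\gamma-a,w_\beta\rangle=0\quad\text{for }\beta\ne\gamma.\tag{7}$$

**Proof.** Let $\mu$ be given by Proposition 4.3. By Lemma 3.3 (i) its marginal on $K$ is carried by $K_M$ for a countable set $M$. Let $I_0$ be the countable set of those $i\in I$ for which $\mu\{\sigma_k=i\}>0$ for some $k$. Since $\mu$ is a Radon measure, it is carried by the compact metrizable set

$$\Omega_0:=K_M\times\{\sigma\in\Sigma\mid\sigma_k\in I_0\cup\{\infty\}\text{ for all }k\}.$$

Inequality (6) involves $\mu$ only through $\int Ax\,d\mu$ and the numbers $\mu(C_{k,i,n})$. So any measure in $P(\Omega)$ for which these quantities are the same is again an equilibrium. We modify $\mu$ twice. Each time we take the image under a Borel map between compact metrizable subsets of $\Omega$, so the result is a Radon measure.

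First we remove the elements in position $\omega$. Put $t^-:=t\setminus\{t(\omega)\}$ if $\operatorname{otp}t=\omega+1$, and $t^-:=t$ otherwise. Let $\nu$ be the image of $\mu$ under the map $(t,\sigma)\mapsto(t^-,\sigma)$ of $\Omega_0$ into itself.

Consider $(t,\sigma)\in\Omega_0$ with $\operatorname{otp}t=\omega+1$, and write $\beta:=t(\omega)$. By Proposition 4.3 (i), outside a null set no entry $\sigma_k\in I$ has $\gamma(\sigma_k)=\beta$. Then $(t,\sigma)$ and $(t^-,\sigma)$ belong to the same sets $C_{k,i,n}$. By Proposition 4.3 (ii), outside a further null set it also follows that $\beta$ is idle for $x$. Hence $x(t^-)=x(t)$ by Lemma 4.1. Thus $\nu$ is an equilibrium for $x$. Its marginal $\lambda$ on $K$ vanishes on every $B_{\beta,\omega}$.

Now we append a new element. Let $\Gamma$ be the set of all $\gamma<\kappa$ such that

$$\lambda(K\cap L_\gamma)\ge\tfrac12,\qquad\gamma\text{ is idle for }x,\qquad\gamma\notin M\cup\{\gamma(i)\mid i\in I_0\}.$$

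By Lemma 3.3 (ii) and Lemma 4.1 this set is uncountable. For $\gamma\in\Gamma$ consider the map on $\Omega_0$ which sends $(t,\sigma)$ to $(t\cup\{\gamma\},\sigma)$ if $t\in L_\gamma$, and fixes all other points. Let $\nu_\gamma$ be the image of $\nu$ under this map.

The map preserves $Ax$, because $\gamma$ is idle. It also preserves membership in each $C_{k,i,n}$. Indeed, the old elements of $t$ keep their positions, and no entry $\sigma_k\in I$ has $\gamma(\sigma_k)=\gamma$. So $\nu_\gamma$ is an equilibrium for $x$.

Put $a:=A'\nu$ and $a_\gamma:=A'\nu_\gamma$. Since $\sigma$ was not changed, we have

$$\langle a_\gamma-a,w_\beta\rangle=\int_{K\cap L_\gamma}\big[w_\beta(t\cup\{\gamma\})-w_\beta(t)\big]\,d\lambda(t),$$

and (7) follows. □

**Proof of Theorem 1.2.** Assertion (i) and the statements about the density follow from Proposition 3.2. By Lemma 4.2 and Zorn's lemma, $T_0$ has a maximal monotone extension $T$. Proposition 4.3 shows that $\operatorname{dom}T_0=E$. If $a\in Tx$, $y\in E$, and $b\in T_0(x+y)$, then monotonicity gives

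$$\langle a,y\rangle\le\langle b,y\rangle\le2\|y\|.$$

So the range of $T$ is bounded, and its values are weak\* compact. By (7) each value contains an uncountable set which is discrete in the weak\* topology. A compact metrizable space contains no such set. □

**Remark 4.5.** In terms of the form $h$ of $T$, we have shown that at every $x\in E$

$$h(x,w_\gamma)+h(x,-w_\gamma)\ge\tfrac12\quad\text{for uncountably many }\gamma .$$

**Remark 4.6.** The space $E$ is not weak Asplund, so Theorem 1.2 makes no statement about that smaller class. To see this, suppose that $x\mapsto\max_Kx$ is Gâteaux differentiable at $x$. Then $x$ has a unique maximizer $t$. By Lemmas 3.1 and 4.1, uniqueness forces $t\in B_{\gamma,\omega}$ for some $\gamma$ which is not idle. So $x$ belongs to one of the sets

$$\{z\in E\mid\langle e_i,z\rangle\ge2^{-j},\ z\text{ attains its maximum on }B_{\gamma(i),\omega}\},\qquad i\in I,\ j<\omega .$$

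These sets are closed and nowhere dense, because $B_{\gamma(i),\omega}$ is closed and nowhere dense in $K$. For fixed $j$ they form a locally finite family by Lemma 4.1. Hence their union is meager.

## 5. Spaces of Small Density

It remains to prove the lower bound for the density. The first half of the next proof is the usual slicing argument for monotone operators, compare [13].

**Lemma 5.1.** *Let $E$ be a Gâteaux differentiability space and $T$ a monotone operator on $E$. Suppose that $V\subset\operatorname{dom}T$ is nonempty and open, and that $T(V)$ is bounded. Then there are nonempty open sets $V_n\subset V$ such that*

$$\lim_{n\to\infty}\operatorname{diam}\langle T(V_n),y\rangle=0\quad\text{for every }y\in E.$$

**Proof.** Let $R$ be a bound for $T(V)$, and let $h$ be the form of $T$. The functional $p:=\sup_{x\in V}h(x,\cdot)$ is sublinear and continuous. So there is $v\in E$ such that $\partial p(v)$ consists of a single point $a$.

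Given $n$, choose $x\in V$ and $b\in Tx$ with $\langle b,v\rangle>p(v)-2^{-n}$. Choose $\tau>0$ with $x+\tau v\in V$. For $z\in V$ and $b'\in Tz$ we have

$$0\le\langle b'-b,z-x\rangle\le\tau\langle b'-b,v\rangle+2R\|z-x-\tau v\|.$$

Hence $x+\tau v$ has an open neighborhood $V_n\subset V$ such that $\langle b',v\rangle>p(v)-2^{-n}$ for all $b'\in T(V_n)$.

If $b_n\in T(V_n)$, then every weak\* cluster point of $(b_n)$ belongs to $\partial p(v)$. Thus every such sequence converges weak\* to $a$, and the assertion follows. □

**Proof of Theorem 1.4.** Let $U\subset\operatorname{dom}T$ be nonempty and open. A monotone operator is locally bounded on the interior of its domain, so we may assume that $T(U)$ is bounded.

We define nonempty open sets $U_s$ for all finite sequences $s$ of natural numbers, starting with $U_\varnothing:=U$. Apply Lemma 5.1 to $U_s$, and shrink the resulting sets. This gives sets $U_{s,n}$, $n<\omega$, of diameter at most $2^{-|s|}$ and with closure in $U_s$, such that

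$$\lim_{n\to\infty}\operatorname{diam}\langle T(U_{s,n}),y\rangle=0\quad\text{for every }y\in E.$$

Let $Y\subset E$ be dense with $|Y|<\mathfrak d$. For $y\in Y$ and $j<\omega$, the sequences $s$ with $\operatorname{diam}\langle T(U_s),y\rangle\ge2^{-j}$ form a finitely branching tree. Its infinite branches form a compact subset of $\omega^\omega$. There are fewer than $\mathfrak d$ pairs $(y,j)$, so some $f\in\omega^\omega$ belongs to none of these compact sets.

Let $x\in U$ be the common point of the sets $U_s$, where $s$ runs through the initial segments of $f$. Then $\operatorname{diam}\langle Tx,y\rangle=0$ for all $y\in Y$. Hence $Tx$ is a singleton. □
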